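# Efficient estimation of the component functions in the additive coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xue and Yang showed that a component of the additive coefficient model can be estimated at the univariate rate, and later methods lowered the asymptotic variance to that of a least squares oracle. We determine how much further it can be lowered when the volatility function and the error density are unknown. We assume geometric β-mixing, i.i.d. innovations with a bounded density, a bounded Hölder log-volatility with known exponents, and a nondegenerate design density that is smooth in the variable of interest. Our estimator keeps the usual bias, and its variance never exceeds that of the optimally weighted least squares oracle. For independent data and a smooth positive error density we prove matching local minimax lower bounds. The efficient information is what remains of the location score after $k$ scale derivatives are projected out, and we find $k$ for every dimension and all Hölder exponents. If the volatility is smoother than the component in the variable of interest, then $k=0$ in every dimension. For Lipschitz volatility in $d$ variables and local linear smoothing, $k=1+\lfloor d/5\rfloor$.

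*Keywords:* Adaptive estimation; Bhattacharyya scores; Heteroscedasticity; Minimax constant; Oracle efficiency; Varying coefficient model

## 1. Introduction

Structured regression models are used because they avoid the slow convergence of multivariate smoothing. The structure is usually placed on the conditional mean alone, while the conditional variance remains a general function of all predictors. This paper studies what such a variance function costs in the additive coefficient model

$$Y_i=\sum_{l=1}^{d_1}\Big\{c_l+\sum_{s=1}^{d_2}\alpha_{ls}(X_{is})\Big\}T_{il}+\sigma(\mathbf X_i,\mathbf T_i)\varepsilon_i. \tag{1.1}$$

Xue & Yang (2006a) introduced (1.1) with i.i.d. innovations, Lipschitz $\sigma$ and geometrically β-mixing data. Their Theorem 2 states that a marginal integration estimator of $\alpha_{ls}(x_0)$, built from local polynomials of degree $p$ and bandwidth $h$, is asymptotically normal with bias of order $h^{p+1}$ and variance of order $(nh)^{-1}$. The smoothness it requires grows with $d_2$.

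Xue & Yang (2006b) obtained mean square rates for splines. Liu & Yang (2010) attained the variance of the least squares oracle, which knows the other components, and Lee, Mammen & Park (2012) developed smooth backfitting for a wider class of models. For oracle results in additive models, see Horowitz, Klemelä & Mammen (2006) and Wahl (2014).

Least squares can be improved by weighting (Robinson 1987, Horowitz & Mammen 2004) and by learning the error density (Linton & Xiao 2007). The closest work to ours is Jin, Su & Xiao (2015), who adapt to the error density in unstructured heteroscedastic regression by local profile likelihood. Model (1.1) has a further difficulty. The target is univariate, whereas $\sigma$ is multivariate and may be estimable only at a far slower rate. Inserting an estimate of $\sigma$ into a nonlinear score then produces a bias that can dominate the standard error.

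Under the assumptions in the Appendix, Theorem 1 gives an estimator with the bias of marginal integration and asymptotic covariance

$$\frac{v_k\int K^2}{nh}\,J^{-1}.$$

Here $J$ is the information matrix of optimally weighted least squares, and $v_k\le1$ depends on the error density and on an explicit integer $k$. For independent data and regular error densities, Theorems 2 and 3 show that this constant is sharp, even if the error density and the design are known. Three consequences in that setting are as follows.

1. If $\sigma$ and the design density have smoothness greater than $p+1$ in $x_s$, then $1/v_k$ is the full Fisher information for location. This holds in every dimension, and for arbitrarily small Hölder exponents of $\sigma$ in the other variables.
2. If $\sigma$ is Lipschitz in $d$ variables and $p=1$, then $k=1+\lfloor d/5\rfloor$. For some skewed error densities the optimal variance therefore increases with the dimension, although the rate does not change.
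3. For symmetric errors, the full Fisher information is attained for all exponents and dimensions.

Compared with Xue & Yang (2006a), we require that $\sigma$ be bounded away from zero, that the errors have a bounded density, and that the design conditions hold on a rectangle. We take $h$ of the optimal order. A conditional third moment replaces their Cramér condition, and none of our smoothness conditions grows with $d_2$.

Several tools come from earlier work. Projection on higher likelihood derivatives goes back to Bhattacharyya (1946) and was developed by Small & McLeish (1989) and Waterman & Lindsay (1996). Its use against slowly estimated nuisance parameters follows Mackey, Syrgkanis & Zadik (2018) and Bonhomme, Jochmans & Weidner (2024); see Escanciano & Terschuur (2026) on the cost of second-order orthogonality. We use undersmoothed pilots on separate subsamples, as in Newey & Robins (2018), and the generalized jackknife of Schucany, Gray & Owen (1971). The lower bound uses cellwise mixtures and moment matching, in the manner of Wang, Brown, Cai & Levine (2008) and Robins, Tchetgen Tchetgen, Li & van der Vaart (2009).

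Section 2 presents the estimator and the theorems. Section 3 specifies the tuning constants, and section 4 gives examples. The assumptions and proofs are in the Appendix.

## 2. The estimator

### 2.1 Model identification

Let $Z\in\mathbb R^d$ list the distinct nonconstant predictors, beginning with $\mathbf X$. Thus $\mathbf T=t(Z)$, where each coordinate of $t(z)$ is either 1 or a coordinate of $z$. In Xue & Yang (2006a), $d=d_1+d_2$. Write $\psi$ for the density of $Z$, $f$ for that of $\varepsilon$, and $g=\log\sigma$.

Estimation takes place on a rectangle, rescaled to $\mathcal X=[0,1]^{d_2}$, which need not contain the support of $\mathbf X$. Put $\mathcal Z=\mathcal X\times\mathbb R^{d-d_2}$. The vectors $\alpha_s=(\alpha_{1s},\dots,\alpha_{d_1s})^T$ are identified by $E\{w(\mathbf X)\alpha_s(X_s)\}=0$, for a weight $w$ supported in $\mathcal X$. Fix $s$ and $x_0\in(0,1)$, and define

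$$J=\int_{\{z\in\mathcal Z:\ x_s=x_0\}}\frac{t(z)t(z)^T}{\sigma^2(z)}\,\psi(z)\,dz_{-s}. \tag{2.1}$$

The $C^\gamma$ norm of a univariate function is the maximum of the sup norms of its derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ and the Hölder constant, of order $\gamma-\lceil\gamma\rceil+1$, of the last of these. Thus $\gamma=1$ means Lipschitz. Given $\gamma_1,\dots,\gamma_d>0$, let $\|g\|_\gamma$ be the supremum, over $j$ and $z_{-j}$, of the $C^{\gamma_j}$ norm of $z_j\mapsto g(z)$ on $\mathcal Z$.

### 2.2 The variance constant

Put $\Theta=\sum_{j=1}^d1/\gamma_j$ and

$$\kappa=\min\Big\{\frac{(p+1)\Theta}{2p+3},\ 1+\frac{(p+1-\gamma_s)\Theta}{2p+3}\Big\},\qquad 
k=\begin{cases}0,&\gamma_s>p+1,\\ \max(1,\lfloor\kappa\rfloor),&\gamma_s\le p+1.\end{cases} \tag{2.2}$$

Let $D\chi(u)=u\chi'(u)$, and define

$$v_k=\inf\big[\operatorname{var}\{\varepsilon+\chi(\varepsilon)\}:\ \chi\in C_c^\infty(\mathbb R),\ E\chi'(\varepsilon)=0,\ ED^j\chi(\varepsilon)=0\ \ (1\le j\le k)\big]. \tag{2.3}$$

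Since $\chi=0$ is allowed, $v_0\le v_1\le\dots\le1$.

For the lower bounds we impose the regularity condition (R) of the Appendix on

$$\mathcal L(a,y)(u)=e^{-y}f\{e^{-y}(u-a)\}/f(u).$$

The location score is $S_0=\partial_a\mathcal L(0,0)$, and the scale scores are $S_j=\partial_y^j\mathcal L(0,0)$, $j\ge1$. Set

$$I_k=\min_{b_1,\dots,b_k}E\Big\{S_0(\varepsilon)-\sum_{j=1}^kb_jS_j(\varepsilon)\Big\}^2. \tag{2.4}$$

Then $I_0$ is the Fisher information for location. Lemma A.1 shows that $v_k=1/I_k$ under (R).

### 2.3 Estimator of the functions $\alpha_{ls}$

Let $\lambda=\log n$, $r=(nh)^{-1/2}$ and $n_0=\lfloor n/\lambda^4\rfloor$. The other tuning constants are given in section 3. Split the observations at times $i\lceil\lambda^2\rceil$, $1\le i\le3n_0$, into samples 1, 2 and 3, each of size $n_0$. Sample 4 consists of all observations from time $(3n_0+1)\lceil\lambda^2\rceil$ onward. Write $\mathbb E_j$ for the average over sample $j$, and put $\mathcal Z_n=\mathcal X\times[-\lambda,\lambda]^{d-d_2}$.

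*Step 1: the mean.* Use the observations of sample 1 with $Z\in\mathcal Z_n$, and clip their responses at $\pm n^\eta/r$. Fit (1.1) by least squares, with components that are piecewise polynomials of degree $p$ on $N$ equal intervals. Call the fitted coefficient vector $\tilde\alpha(\mathbf x)$, and center its $s$-th component so that $\mathbb E_3(w\tilde\alpha_s)=0$. The residual of any observation is $R=Y-\mathbf T^T\tilde\alpha(\mathbf X)$.

*Step 2: the volatility.* Cut $\mathcal Z_n$ into a grid of cells whose $j$-th sides have lengths in $[\ell_j,2\ell_j]$, where $\ell_j=\delta^{1/\gamma_j}$. Make $x_0$ the midpoint of one interval in direction $s$. Call a cell $B$, of volume $|B|$, *active* if it contains at least $n_0|B|n^{-3\eta}$ points of sample 2. Let $A$ be the union of the active cells.

Divide the first $QM$ points of sample 2 in each active cell into $Q$ groups of size $M$. In group $q$, regress $\log|R|$ on the polynomials of degree less than $\gamma_j$ in each $z_j$, and call the fit $P_{B,q}$. On $B$, put

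$$\hat\sigma_q=\exp\{(P_{B,1}+\dots+P_{B,q})/q\},\qquad \hat\sigma=\hat\sigma_Q.$$

*Step 3: the score.* Let $\varpi_1,\dots,\varpi_Q$ solve $\sum_q\varpi_q=1$ and $\sum_q\varpi_qq^{-j}=0$ for $1\le j<Q$. For a function $G$ on $\mathbb R$, define

$$\mathcal TG=1_A(Z)\sum_{q=1}^Q\frac{\varpi_q}{\hat\sigma_q(Z)}\,G\Big(\frac R{\hat\sigma_q(Z)}\Big),\qquad \bar EG=\frac{\mathbb E_3\mathcal TG}{\mathbb E_3\mathcal T1}.$$

Over $\chi\in\mathcal C_n$, minimize

$$\bar E\{2u\chi(u)+\chi^2(u)\}-(\bar E\chi)^2\quad\text{subject to}\quad\bar E\chi'=0,\quad\bar ED^j\chi=0\ \ (1\le j\le k). \tag{2.5}$$

Take a measurable choice $\chi$ that comes within $1/n$ of the infimum, and put $\hat\chi=\chi-\bar E\chi$.

*Step 4: the update.* Let $K_h(y)=h^{-1}K\{(y-x_0)/h\}$ and $H=\lambda h$. Let $K^\perp$ be $K_h$ minus its $L^2[x_0-H,x_0+H]$ projection on the polynomials of degree at most $p+1$, extended by zero. With $\hat J=\mathbb E_4\{K_h(X_s)1_A\hat\sigma^{-2}\mathbf T\mathbf T^T\}$, the estimator is

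$$\hat\alpha_s(x_0)=\int K_h\tilde\alpha_s+\hat J^{-1}\mathbb E_4\big\{K_h(X_s)1_A\hat\sigma^{-2}\mathbf TR+K^\perp(X_s)\,\mathbf T\,\mathcal T\hat\chi\big\}. \tag{2.6}$$

Set it to zero if any step is undefined.

**Theorem 1.** *Under assumptions (A1)–(A5) in the Appendix, with $k$ given by (2.2) and the tuning of section 3,*

$$\sqrt{nh}\,J^{1/2}\Big\{\hat\alpha_s(x_0)-\int K_h\alpha_s\Big\}\Longrightarrow N\Big(0,\ v_k\int K^2\cdot\mathbf I_{d_1}\Big).$$

*The convergence is uniform over laws with the same $f$ and the same constants in the assumptions.*

Suppose that $K$ is the equivalent kernel of a local polynomial fit of degree $p$ and that $\alpha_s^{(p+1)}$ is continuous. Then

$$\int K_h\alpha_s=\alpha_s(x_0)+\frac{h^{p+1}\alpha_s^{(p+1)}(x_0)}{(p+1)!}\int u^{p+1}K(u)\,du+o(h^{p+1}),$$

so the bias is that of marginal integration.

The form of (2.2) has a simple explanation. When $k\ge1$, the cells hold only a small power of $n$ points each, so the bias of the volatility fit is about $\delta\approx n^{-1/\Theta}$. The weights $\varpi_q$ remove the effect of its much larger noise. The constraints in (2.5) then leave a bias of order $\delta^{k+1}$. If the cells are wider than the smoothing window, $K^\perp$ reduces this to $\delta^kh^{\gamma_s}$. The requirement that $\delta^k\min(\delta,h^{\gamma_s})$ be of smaller order than $r$ is exactly $k+1>\kappa$. When $\gamma_s>p+1$, the kernel $K^\perp$ suffices without any scale constraint.

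### 2.4 Optimality

Fix a density $\psi$ supported in $\mathcal Z$ and satisfying (A5), a density $f$ satisfying (A4)(a) and (R), and a function $g_0$ with $\|g_0\|_\gamma<\infty$. Compute $J$ with $\sigma_0=e^{g_0}$. Fix $l$, and put $V_0=(J^{-1})_{ll}/I_k$.

Let $\mathcal P_n(L,L_1,L_2)$ consist of the laws of i.i.d. samples from (1.1), with these $\psi$ and $f$, such that:

- all constants and components are bounded by 1;
- $\alpha_{ls}^{(p)}$ is $L$-Lipschitz, and the $p$-th derivatives of the other components are $L_1$-Lipschitz;
- $\|g-g_0\|_\gamma\le L_2$ and $\sup|g-g_0|\le1/\log n$.

The infima below are over all estimators, including those that use $\psi$, $f$ and $g_0$. The first result says that no smaller variance is possible with the same bias.

**Theorem 2.** *In this setting, assume (A1). Let $W\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and put*

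$$\mathcal R_n(L)=\inf_{\check\alpha}\sup_{\mathcal P_n(L,L,L)}EW\Big\{\sqrt{nh}\Big(\check\alpha-\int K_h\alpha_{ls}\Big)\Big\}.$$

*Then*

$$\lim_{L\to\infty}\liminf_{n\to\infty}\mathcal R_n(L)=EW\Big\{N\Big(0,V_0\int K^2\Big)\Big\}.$$

*For every $L$, the maximal risk of (2.6) converges to this value.*

The same constant governs $\alpha_{ls}(x_0)$ itself over balls of fixed radius, in the overshoot criterion of Huber (1968). We use a known result on optimal recovery (Donoho 1994, Leonov 1997). Among functions with $\int G^2\le1$ and 1-Lipschitz $G^{(p)}$, the value $G(0)$ is maximized by a compactly supported $G_*$. Moreover, $K_*=G_*/\int G_*$ satisfies

$$\Big|\int K_*G-G(0)\Big|\le G_*(0)-\|K_*\|_2\quad\text{whenever }G^{(p)}\text{ is 1-Lipschitz}. \tag{2.7}$$

**Theorem 3.** *In the same setting, suppose that $\gamma_s\ne p+1$ and $\kappa\notin\{2,3,\dots\}$. Let $L,L_2,z_0>0$ and $L_1\ge L\max_j|(J^{-1})_{jl}|/(J^{-1})_{ll}$. Put*

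$$a_n=G_*(0)\,L^{1/(2p+3)}(z_0^2V_0/n)^{(p+1)/(2p+3)}.$$

*Then, with $\Phi$ the standard normal distribution function,*

$$\inf_{\check\alpha}\sup_{\mathcal P_n(L,L_1,L_2)}\max_{\pm}P\big[\pm\{\check\alpha-\alpha_{ls}(x_0)\}\ge a_n\big]\longrightarrow\Phi(-z_0).$$

*The limit is attained by (2.6) with $K=K_*$ and $h=\{z_0^2V_0/(nL^2)\}^{1/(2p+3)}$.*

## 3. Implementation

If $\gamma_s>p+2$, replace it by $p+2$, which does not change $k$. Choose a small $\omega>0$, and then choose $\eta>0$ small relative to $\omega$. The required inequalities are (A.1)–(A.3) below, and they involve only $p$, $d$ and the exponents.

- In Step 1, take $N=\lceil n^\eta/h\rceil$.
- In Step 2, take $M=\lceil n^\omega\rceil$ and $Q=\lceil3/\omega\rceil$. Take $\delta=n^{(\omega+4\eta-1)/\Theta}$ if $k\ge1$, and $\delta=n^{-\omega}$ if $k=0$.
- In Step 3, let $\mathcal C_n$ be the set of $C^\infty$ functions supported in $[-\lambda,\lambda]$ whose derivatives of orders $0,\dots,k+Q+p+2$ are bounded by $\lambda$.

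The procedure uses the exponents $\gamma_j$, but not $f$, $\psi$, $\sigma$ or the Hölder constants. If the exponents are understated, Theorem 1 remains valid with the corresponding $k$. These choices are made for the asymptotic theory, and we make no claim about their performance in small samples.

## 4. Examples

### 4.1 Marginal integration and the least squares oracle

In this subsection, integrals against $\psi$ run over the slice in (2.1). Marginal integration and the weighted or unweighted least squares oracle on $\mathcal X$ have asymptotic variances of the form

$$\int K^2\cdot\int a^2\sigma^2\psi,\qquad\text{where }\int a\,t^T\psi=e_l^T$$

and $e_l$ is the $l$-th unit vector. For the unweighted oracle, $a=e_l^T(\int tt^T\psi)^{-1}t$. For marginal integration, $a=w_{-s}\varphi_{-s}\varphi^{-1}e_l^TS^{-1}t$ in the notation of Xue & Yang (2006a), with $Ew_{-s}=1$. By the Cauchy–Schwarz inequality,

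$$(J^{-1})_{ll}=\int a\,t^TJ^{-1}e_l\,\psi\le\Big(\int a^2\sigma^2\psi\Big)^{1/2}(J^{-1})_{ll}^{1/2}.$$

The variance in Theorem 1 is therefore at most $v_k$ times any of these variances.

If $f$ is symmetric and satisfies (R), then $S_0$ is odd and the other scores are even. Hence $v_k=1/I_0$, which is less than 1 unless $f$ is normal.

### 4.2 A density for which the orders differ

Let $\phi$ be the standard normal density, and put

$$f=\phi\,(1+\epsilon q),\qquad q(u)=\sin2u-2e^{-3/2}\sin u.$$

For small $\epsilon$ this is a density with mean 0 and variance 1, and it satisfies (R) for every $k$. We claim that $I_0>I_1>\dots>I_m>1$ for any given $m$ and all sufficiently small $\epsilon\neq0$.

Let $\tilde S_1,\tilde S_2,\dots$ be the Gram–Schmidt orthonormalization of $S_1,S_2,\dots$, so that $I_{j-1}-I_j=(ES_0\tilde S_j)^2$. Since $E\varepsilon S_j=0$ and $S_0=u-\epsilon q'/(1+\epsilon q)$, we have $ES_0\tilde S_j=-\epsilon\int q'\tilde S_j\phi$.

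At $\epsilon=0$, the score $S_j$ is a centered even polynomial of degree $2j$. Thus, as $\epsilon\to0$, $\tilde S_j$ tends in $L^2(\phi)$ to a nonzero multiple of the Hermite polynomial $\mathrm{He}_{2j}$. Finally,

$$\int q'\,\mathrm{He}_{2j}\,\phi=\int q^{(2j+1)}\phi=(-1)^j2e^{-2}(4^j-1)\ne0.$$

Applying this for $j\le m+1$ and using $I_{m+1}\ge1$ proves the claim. For such errors, with $p=1$ and Lipschitz volatility, the optimal factor $v_k$ increases strictly at $d=5,10,\dots,5(m-1)$.

## Appendix

### A.1 Assumptions and an auxiliary lemma

Let $C_0<\infty$ and $0<\rho_0<1$ be constants.

**(A1)** The integer $p$ is at least 1, and $h\asymp n^{-1/(2p+3)}$. The kernel $K$ is bounded and compactly supported, with $\int K=1$. The weight $w$ is bounded, nonnegative and supported in $\mathcal X$, with $\int w>0$.

**(A2)** The constants $c_l$, and the components on $[0,1]$, are bounded by $C_0$. The $p$-th derivative of each component is $C_0$-Lipschitz on $[0,1]$.

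**(A3)** The process $(Z_i,\varepsilon_i)$ is strictly stationary and β-mixing, with $\beta(j)\le C_0\rho_0^j$.

**(A4)** (a) The innovation $\varepsilon_i$ has a bounded density $f$, mean 0 and variance 1. It is independent of the σ-field generated by $Z_j$, $j\le i$, and $\varepsilon_j$, $j<i$. (b) $\|g\|_\gamma\le C_0$.

**(A5)** On $\mathcal Z$, the $C^{\gamma_s}$ norm of $x_s\mapsto\psi(z)$ is at most $C_0$. For every $\mathbf x\in\mathcal X$, writing $z=(\mathbf x,z')$,

$$\int(1+|z|^3)\psi\,dz'\le C_0,\qquad\int\psi\,dz'\ge C_0^{-1},\qquad\int tt^T\psi\,dz'\ge C_0^{-1}\mathbf I_{d_1}.$$

The integration is omitted if $d=d_2$.

The next condition is not needed for Theorem 1.

**(R)** The density $f$ is positive. Near the origin, $(a,y)\mapsto\mathcal L(a,y)$ is $k+1$ times continuously differentiable as a map into $L^6(f)$, and $1/\mathcal L(a,y)$ is bounded in $L^6(f)$.

**Lemma A.1.** *Under (A4)(a), the map $\chi\mapsto(E\chi'(\varepsilon),ED\chi(\varepsilon),\dots,ED^k\chi(\varepsilon))$ takes $C_c^\infty$ onto $\mathbb R^{k+1}$. If (R) also holds, then $v_k=1/I_k$.*

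**Proof.** Suppose that $c_0E\chi'+\sum_jc_jED^j\chi=0$ for all $\chi$. Take $\chi(u)=u\chi_0(u/m)$, with $\chi_0=1$ near zero, and let $m\to\infty$. Since $E\varepsilon=0$, dominated convergence gives $c_0=0$. Next take $\chi$ supported in $(0,\infty)$. This shows that $\sum_jc_j(-d/dy)^j$ annihilates the nonzero integrable function $e^yf(e^y)$, in the sense of distributions. Taking Fourier transforms gives $c_j=0$ for all $j$. So the map is onto, and we fix preimages of the unit vectors, called the *dual functions*.

Assume (R). Differentiating $E\chi(a+e^y\varepsilon)$ gives $ES_0\chi=E\chi'$ and $ES_j\chi=ED^j\chi$. In the same way, all scores are centered, $ES_0\varepsilon=1$, and $ES_j\varepsilon=0$ for $j\ge1$.

Let $S^*$ be the residual in (2.4). Every $\chi$ allowed in (2.3) has $ES^*(\varepsilon+\chi)=1$, so $v_k\ge1/I_k$. Conversely, $S^*/I_k-\varepsilon$ is orthogonal to $S_0,\dots,S_k$. Approximate it in $L^2(f)$ by functions in $C_c^\infty$, and restore the constraints by adding vanishing multiples of the dual functions. This gives $v_k\le1/I_k$. ∎

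### A.2 Proofs of the theorems

The letter $C$ denotes constants that may change from line to line. We write $\tilde O(a_n)$ for a quantity bounded by $\lambda^Ca_n$ with probability tending to one. Until the end of subsection A.2.1 we work along an arbitrary sequence of laws satisfying the assumptions with the same constants and the same $f$. This gives the uniformity in Theorem 1.

We make two reductions. First, the joint law of the $3n_0$ training observations and sample 4 is within $3n_0\beta(\lceil\lambda^2\rceil)\to0$ of the product law in total variation. We may therefore treat the training observations as i.i.d. and independent of sample 4. Second, multiplying $\varepsilon$ and dividing $\sigma$ by the same constant changes neither the data nor $v_kJ^{-1}$. For Theorem 1 we use the normalization $E\log|\varepsilon|=0$ in place of unit variance.

Put $u_n=n^{-\omega/3}$ and $\bar\delta=n^{c\eta}(\delta+r)$. The constant $c\ge3$ comes from Lemma A.3 and depends only on $d$ and the exponents. For $\omega$ small, $\eta/\omega$ small and $n$ large,

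$$\begin{gathered}\bar\delta+n^{c\eta}M^{-1/2}\le u_n,\qquad u_n+(h+\ell_s)^{\gamma_s\wedge1}\le n^{-3\eta},\\ n_0\delta^\Theta n^{-3\eta}\ge QM,\qquad n^{-1/2}\le rn^{-\eta},\qquad Nn^{-1/2}\le n^{-\eta},\end{gathered} \tag{A.1}$$

$$\bar\delta^{k+1}\min(1,h^{\gamma_s}/\delta)+\delta^{\Theta/2}+(\delta^\Theta/h)^{1/2}u_n^2\le rn^{-\eta}\quad\text{if }k\ge1, \tag{A.2}$$

$$h^{\gamma_s}/\delta\le rn^{-\eta}\quad\text{if }k=0. \tag{A.3}$$

The first term of (A.2) is controlled by $k+1>\kappa$ and the relation

$$n^{-(j-1)/\Theta}\min(n^{-1/\Theta},h^{\gamma_s})\asymp rn^{(\kappa-j)/\Theta}. \tag{A.4}$$

Its third term equals $rn^{2\eta-\omega/6}$. Inequality (A.3) uses $\gamma_s>p+1$ and $r\asymp h^{p+1}$. The remaining inequalities follow directly from the definitions.

Let $\mathcal A$ be the space of additive maps $\mathcal X\to\mathbb R^{d_1}$, with the Lebesgue $L^2$ norm $\|\cdot\|$. For $a\in\mathcal A$, let $a_j$ be its $j$-th component, centered by $E(wa_j)=0$. Then $a-a_j$ does not depend on $x_j$, and $\|a_j\|\le C\|a\|$ by (A5). Let $\alpha\in\mathcal A$ be the true coefficient vector, and put $\zeta=\alpha-\tilde\alpha$. Thus $R=\sigma\varepsilon+\mathbf T^T\zeta(\mathbf X)$.

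**Lemma A.2.** *We have $\sup_{\mathcal X}|\zeta|=\tilde O(rn^{2\eta})$. If $\Lambda$ is a linear functional on $\mathcal A$ that is independent of sample 1 and has norm $\tilde O(1)$, then $\Lambda\zeta=\tilde O(rn^{-\eta})$.*

**Proof.** Let $\mathcal A_n\subset\mathcal A$ be the fitting space, and let the columns of $\Psi(\mathbf x)$ form an orthonormal basis of it. Then $|\Psi(\mathbf x)|^2\le CN$. By (A5), the eigenvalues of $\Gamma=E(1_{\mathcal Z_n}\Psi^T\mathbf T\mathbf T^T\Psi)$ lie in $[1/C,C]$. A second moment bound shows that its empirical version satisfies $\hat\Gamma-\Gamma=\tilde O(Nn^{-1/2})$ in Frobenius norm.

Let $Y^c$ be the clipped response. Let $\alpha^\circ\in\mathcal A_n$ be a piecewise Taylor approximation of $\alpha$, with error $O(N^{-p-1})=O(rn^{-\eta})$. Since $|E(Y-Y^c\mid Z)|\le rn^{-\eta}E(Y^2\mid Z)$, we have on $\mathcal Z_n$

$$E(Y^c\mid Z)=\mathbf T^T\alpha^\circ+\varrho(Z),\qquad\sup|\varrho|=\tilde O(rn^{-\eta}).$$

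Let $\alpha^\circ+a$ be the population least squares fit. Then $\|a\|=\tilde O(rn^{-\eta})$. For one of the $N$ intervals $I$, the normal equation in the direction $a_j1_I(x_j)$ and (A5) give

$$\int_I|a_j|^2\le C\Big(|I|\int_I|a_j|^2\Big)^{1/2}\big(\sup|\varrho|+\|a-a_j\|\big).$$

As $a_j$ is a polynomial on $I$, it follows that $\sup|a_j|=\tilde O(rn^{-\eta})$ for each $j$. Hence the same holds for $\sup|a|$.

Now

$$\tilde\alpha-\alpha^\circ-a=\Psi\hat\Gamma^{-1}\mathbb E_1\big[1_{\mathcal Z_n}\Psi^T\mathbf T\{(\varrho-\mathbf T^Ta)+(Y^c-E(Y^c\mid Z))\}\big].$$

The first part of the average is centered, by the normal equations. Its contribution in sup norm is $\tilde O(rn^{-\eta}Nn^{-1/2})$.

Apply $\Lambda$ to the second contribution and condition on the design. The result is a sum of independent centered variables, with total variance $\tilde O(\|\Lambda\|^2/n)$ and summands of size $\tilde O\{\|\Lambda\|N^{1/2}n^\eta/(rn)\}$. This proves the second assertion.

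For a point evaluation, $\|\Lambda\|\le CN^{1/2}$, so the standard deviation and the summands are both $\tilde O(rn^{2\eta})$. The sup norm on $\mathcal A_n$ is controlled by polynomially many evaluations. Bernstein's inequality therefore proves the first assertion. ∎

Let $\mathcal G$ be generated by sample 1 and the cell labels of sample 2.

**Lemma A.3.** *Uniformly in $x_s$,*

$$\int1_{\mathcal Z_n\setminus A}\,\psi\,dz_{-s}=\tilde O(n^{-3\eta}). \tag{A.5}$$

*After a change of law of total variation $o(1)$, the following hold on a $\mathcal G$-event of probability tending to one. Given $\mathcal G$, the fits $P_{B,q}$ are independent, and they are identically distributed within each cell. On every active cell $B$,*

$$|g-P_{B,q}|\le u_n,\qquad|\Delta|\le\bar\delta,\qquad\text{where }\Delta=g-E(P_{B,1}\mid\mathcal G).$$

**Proof.** By Chernoff's bound and (A.1), with probability tending to one, all active cells have $P(Z\in B)\ge|B|n^{-3\eta}/2$ and all other cells have $P(Z\in B)\le2|B|n^{-3\eta}$. Within a cell, $\psi$ varies by at most $C\ell_s^{\gamma_s\wedge1}$ in direction $s$. Summing over the inactive cells that meet a slice gives (A.5).

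Given $\mathcal G$, the points used in $B$ are i.i.d. from the law conditional on $Z\in B$, independently across cells. After rescaling an active cell to the unit cube, their density is at most $Cn^{3\eta}$.

The Remez inequality (Brudnyi & Ganzburg 1973) states that a nonzero polynomial $P$ of degree at most $m$ on the unit cube satisfies $\operatorname{Leb}\{|P|\le\epsilon\sup|P|\}\le C_{d,m}\epsilon^{1/m}$. Hence the Gram matrix of the monomials has smallest eigenvalue at least $n^{-c_1\eta}$, where $c_1$ depends only on $d$ and the exponents. By Hoeffding's inequality, the empirical Gram matrix of a group has smallest eigenvalue at least half of this, with probability $1-O(n^{-10})$. On that event the fit reproduces the polynomials used, and its weights are at most $Cn^{c_1\eta}/M$.

Since $f$ is bounded, splitting the expectation at $|\varepsilon|=2|a|$ gives

$$E\big|\log|1+a/\varepsilon|\big|\le C|a|\big(1+\big|\log|a|\big|\big).$$

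By Lemma A.2, the conditional mean of $\log|R|$ given $Z$ and sample 1 is thus $g(Z)+\tilde O(rn^{2\eta})$. The noise around this mean has a bounded exponential moment, because $E|\varepsilon+a|^{\pm1/2}\le C$ for $|a|\le1$. Also, interpolation in one coordinate at a time approximates $g$ on $B$ within $C\delta$ by a polynomial of the fitted type.

Consequently $P_{B,q}-g$ is the sum of a term of size $\tilde O\{n^{c_1\eta}(\delta+rn^{2\eta})\}$ and a centered polynomial. By Bernstein's inequality, the latter is bounded by $\lambda n^{c_1\eta}M^{-1/2}$ with probability $1-O(n^{-10})$.

Condition each group separately on these two events. This preserves independence, and it changes the law by $O(n^{-9})$ because there are at most $n$ groups. By the Cauchy–Schwarz inequality, it changes the mean of the centered polynomial by $O(1/n)$. Take $c=c_1+3$ and use (A.1). ∎

On $A$ put $\tau_q=g-\log\hat\sigma_q$, so that $|\tau_q|\le u_n$.

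**Lemma A.4.** *Let $\nu$ be a $\mathcal G$-measurable signed measure on $A$ with $|\nu|(A)=\tilde O(1)$. Simultaneously for all smooth $F$, with sup norms taken on $[-u_n,u_n]$,*

$$\Big|\int\Big\{\sum_q\varpi_qF(\tau_q)-F(\Delta)\Big\}d\nu\Big|\le\tilde O(1)\Big[\{|F'(0)|u_n+\|F''\|_\infty u_n^2\}\max_B|\nu|(B)^{1/2}+\frac{\|F^{(Q+1)}\|_\infty}n\Big].$$

**Proof.** Condition on $\mathcal G$. For each $z$, $\tau_q-\Delta$ is an average of $q$ i.i.d. centered variables bounded by $2u_n$. For $m\ge1$, its $m$-th moment is a polynomial in $1/q$ of degree at most $m-1$ with no constant term. The weights $\varpi_q$ annihilate these moments for $m\le Q$. Taylor's formula and $u_n^Q\le1/n$ give

$$\Big|\sum_q\varpi_qEF(\tau_q)-F(\Delta)\Big|\le C\|F^{(Q+1)}\|_\infty/n.$$

To treat the fluctuation, write

$$F(\tau)=F(0)+F'(0)\tau+\int_{-u_n}^{u_n}F''(y)\,|\tau-y|\,1\{y\text{ lies between }0\text{ and }\tau\}\,dy.$$

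The function $\tau$, and the kernel for each fixed $y$, are bounded by $u_n$. By independence across cells, their $\nu$-integrals at $\tau=\tau_q$ have standard deviation at most $u_n\{\sum_B|\nu|(B)^2\}^{1/2}$. These integrals do not involve $F$. Fubini's theorem and Markov's inequality therefore give the simultaneous bound. ∎

Below, expectations over $\varepsilon$ hold the training samples fixed. Put $\mu(y)=e^yE\hat\chi(e^y\varepsilon)$. Then

$$\mu^{(j)}(y)=e^yE\{(1+D)^j\hat\chi\}(e^y\varepsilon),$$

which is $\tilde O(1)$ for $|y|\le1$ and $j\le k+Q+p+2$. Let $\bar\chi(z)$ be the conditional mean of $\mathcal T\hat\chi$ for a new observation with $Z=z$.

**Lemma A.5.**

(a) *$\operatorname{var}\{\varepsilon+\hat\chi(\varepsilon)\}\to v_k$ in probability.*

(b) *We have $\mu(0)=\tilde O(u_n)$ and, uniformly in $z$,*

$$\bar\chi=1_A\sigma^{-1}\sum_q\varpi_q\mu(\tau_q)+\tilde O(rn^{-\eta}).$$

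(c) *If $k\ge1$, then $\mu'(0)=\tilde O(u_n)$ and, for $0\le j\le p+2$,*

$$\bar\delta^{\,j}\sup_{|y|\le\bar\delta}|\mu^{(j)}(y)|=\tilde O(\bar\delta^{k+1}+rn^{-\eta}).$$

**Proof.** Consider functions $G$ with $|G|+|G'|\le\lambda^C$ and $G'=0$ outside $[-\lambda,\lambda]$. Write $G(u)=G(-\lambda)+\int_{-\lambda}^\lambda G'(y)1\{y\le u\}\,dy$. Fubini's theorem and a variance bound for each indicator give, uniformly in $G$,

$$\mathbb E_3\mathcal TG=\int_A\sigma^{-1}\sum_q\varpi_qe^{\tau_q}EG\{e^{\tau_q}(\varepsilon+t^T\zeta/\sigma)\}\,\psi\,dz+\tilde O(n^{-1/2}). \tag{A.6}$$

Both $G'$ and $DG$ are $\tilde O(1)$, and $\int_A\sigma^{-1}\psi\ge1/C$ by (A.5). Hence, uniformly in $G$,

$$\bar EG=EG(\varepsilon)+\tilde O(u_n). \tag{A.7}$$

(a) By (A.7), the criterion in (2.5) equals $\operatorname{var}(\varepsilon+\chi)-\operatorname{var}\varepsilon+\tilde O(u_n)$, uniformly on $\mathcal C_n$. The empirical constraints differ from those of (2.3) by $\tilde O(u_n)$. In particular, their matrix on the dual functions tends to the identity.

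Any fixed $\chi$ allowed in (2.3) thus becomes feasible for (2.5) after adding $\tilde O(u_n)$ multiples of the dual functions. Conversely, the chosen $\chi$ becomes feasible for (2.3) after such an addition. Each addition changes the variance by $\tilde O(u_n)$. This proves (a).

(b) By (A.7), $\mu(0)$ and $E\hat\chi'(\varepsilon)$ are $\tilde O(u_n)$. Hence $E\hat\chi'(e^{\tau_q}\varepsilon)=\tilde O(u_n)$. A Taylor expansion shows that removing $t^T\zeta/\sigma$ from the argument of $\hat\chi$ costs $\tilde O(rn^{2\eta}u_n)=\tilde O(rn^{-\eta})$.

(c) The bound on $\mu'(0)$ follows from (A.7). For $0\le j\le k$, the left side of (A.6) vanishes at $G=(1+D)^j\hat\chi$. Remove $t^T\zeta/\sigma$, using (b) when $j=0$. Then apply Lemma A.4 with $d\nu=1_A\sigma^{-1}\psi\,dz$, for which $\max_B\nu(B)\le C\delta^\Theta$. By (A.2),

$$\int_A\sigma^{-1}\mu^{(j)}(\Delta)\,\psi\,dz=\begin{cases}\tilde O(rn^{-\eta}),&j=0,\\ \tilde O(rn^{2\eta}),&1\le j\le k.\end{cases}$$

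The measure $\nu$ is positive, with mass bounded below. By the intermediate value theorem, each $\mu^{(j)}$ takes a value of the displayed order somewhere in $[-\bar\delta,\bar\delta]$.

Start from $\mu^{(k+1)}=\tilde O(1)$ and integrate repeatedly. On this interval we obtain $\mu^{(j)}=\tilde O(\bar\delta^{k+1-j}+rn^{2\eta})$ for $1\le j\le k$, and then $\mu=\tilde O(\bar\delta^{k+1}+\bar\delta rn^{2\eta}+rn^{-\eta})$. Since $\bar\delta\le n^{-3\eta}$, the assertion follows for $j\le k$. For $j>k$ it is immediate. ∎

#### A.2.1 Proof of Theorem 1

The empirical centering of $\tilde\alpha_s$ differs from the population centering by $O_p(n_0^{-1/2})=o_p(r)$, so we may use the latter. Write the average in (2.6) as $U_1+U_2+U_3$, where

$$\begin{aligned}U_1&=\mathbb E_4\{K_h1_A\hat\sigma^{-2}\mathbf T\mathbf T^T\zeta\},\qquad U_2=\mathbb E_4\{K^\perp\mathbf T\bar\chi(Z)\},\\ U_3&=\mathbb E_4\big[K_h1_A\hat\sigma^{-2}\sigma\mathbf T\varepsilon+K^\perp\mathbf T\{\mathcal T\hat\chi-\bar\chi(Z)\}\big].\end{aligned}$$

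Note that $|K_h-K^\perp|\le C/H$. If $|a|\le n$, splitting the covariance sum at lag $\lambda^2$ and using (A3) gives

$$\operatorname{var}\{\mathbb E_4a(Z)\}\le C\lambda^2n^{-1}Ea^2(Z)+n^{-10}. \tag{A.8}$$

By Lemmas A.2 and A.5(b), $\zeta$ and $\bar\chi$ are $\tilde O(u_n)$. Hence $U_1$ and $U_2$ are within $\tilde O(ru_n)$ of their means given the training samples.

*The term $U_1$.* Let $J_n$ be (2.1) with $\mathcal Z_n$ in place of $\mathcal Z$. By (A5), $J_n-J\to0$ and the eigenvalues of $J$ lie in $[1/C,C]$. By (A.1), (A.5) and Lemma A.3,

$$\int1_A\hat\sigma^{-2}tt^T\psi\,dz_{-s}=J_n+\tilde O(n^{-3\eta})\quad\text{uniformly for }|x_s-x_0|\le Ch.$$

With (A.8), this gives $\hat J=J_n+\tilde O(n^{-3\eta})$. The contribution of $\zeta_s$ to the mean of $U_1$ is therefore $\hat J\int K_h\zeta_s+\tilde O(rn^{-\eta})$.

In the contribution of $\zeta-\zeta_s$, replace $\hat\sigma$ by $\sigma$, at a cost of $\tilde O(rn^{2\eta}u_n)$. What remains is the value at $\zeta$ of

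$$a\mapsto\int_AK_h\sigma^{-2}tt^T(a-a_s)\,\psi\,dz.$$

This functional is independent of sample 1. Its norm is bounded, because $a-a_s$ does not depend on $x_s$. Lemma A.2 now yields

$$U_1=\hat J\int K_h\zeta_s+o_p(r). \tag{A.9}$$

*The term $U_2$.* We first record a smoothing bound. Suppose that $\ell_s\ge2H$. Then the support of $K^\perp$ lies in a single grid interval, on which $1_A$ does not depend on $x_s$. Let $F(z)$ have $C^{\gamma_s}$ norm at most $b$ on that interval in the rescaled variable $(x_s-x_0)/\ell_s$, for every relevant $z_{-s}$. Since $K^\perp$ annihilates polynomials of degree at most $p+1$, Taylor's formula, (A4) and (A5) give

$$\int_AK^\perp t\sigma^{-1}F\psi\,dz=\tilde O\{b(H/\ell_s)^{\gamma_s}\}=\tilde O(bh^{\gamma_s}/\delta). \tag{A.10}$$

In the rescaled variable, $g$ is a polynomial plus a function of $C^{\gamma_s}$ norm $O(\delta)$. All norms on polynomials of bounded degree are equivalent. Hence $\tau_q$ and $\Delta$ have rescaled $C^{\gamma_s}$ norms $O(u_n)$ and $O(\bar\delta)$, respectively.

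If $k=0$, then $\ell_s\ge2H$ by (A.3). Apply (A.10) to $F=\mu(\tau_q)$, with $b=\tilde O(1)$. Lemma A.5(b) and (A.3) give $U_2=o_p(r)$.

If $k\ge1$, apply Lemma A.4 to each coordinate of $d\nu=1_AK^\perp t\sigma^{-1}\psi\,dz$. Here $\max_B|\nu|(B)=\tilde O(\delta^\Theta/h)$ and $\mu'(0)=\tilde O(u_n)$. By Lemma A.5(b) and (A.2),

$$U_2=\int_AK^\perp t\sigma^{-1}\mu(\Delta)\psi\,dz+o_p(r).$$

By Lemma A.5(c) and the chain rule, $\mu(\Delta)$ has rescaled $C^{\gamma_s}$ norm $\tilde O(\bar\delta^{k+1}+rn^{-\eta})$. Use (A.10) if $\ell_s\ge2H$, and the sup norm bound otherwise. In both cases the integral is

$$\tilde O\{\bar\delta^{k+1}\min(1,h^{\gamma_s}/\delta)+rn^{-\eta}\}.$$

So (A.2) gives $U_2=o_p(r)$.

*The term $U_3$.* Given the training samples, its summands are martingale differences, so approximation errors can be measured by their second moments. We make three replacements.

- Replace $\hat\sigma$ by $\sigma$, and $\mathcal T\hat\chi-\bar\chi$ by $1_A\sigma^{-1}\{\hat\chi(\varepsilon)-E\hat\chi(\varepsilon)\}$. The error has second moment $\tilde O(r^2u_n^2)$.
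- Replace $1_A$ by $1_{\mathcal Z_n}$. By (A.5), the error has second moment $\tilde O(r^2n^{-3\eta})$.
- Replace $K^\perp$ by $K_h$. Since $\operatorname{var}\hat\chi(\varepsilon)=O_p(1)$ by Lemma A.5(a), the error has second moment $O_p\{(nH)^{-1}\}=o_p(r^2)$.

Thus

$$U_3=\mathbb E_4\big[K_h1_{\mathcal Z_n}\sigma^{-1}\mathbf T\{\varepsilon+\hat\chi(\varepsilon)-E\hat\chi(\varepsilon)\}\big]+o_p(r).$$

Sample 4 has size $n\{1-o(1)\}$. By (A.8) and Lemma A.5(a), the predictable variation of $r^{-1}$ times the leading term is $v_kJ\int K^2+o_p(1)$. Its summands are bounded by $Cr\lambda(|\varepsilon_i|+2\lambda)$, so $E\varepsilon^2<\infty$ implies the conditional Lindeberg condition. The martingale central limit theorem (Hall & Heyde 1980, Corollary 3.1) applies.

Finally, (A.9) and $U_2=o_p(r)$ give $\hat\alpha_s(x_0)-\int K_h\alpha_s=\hat J^{-1}U_3+o_p(r)$. The theorem follows. ∎

#### A.2.2 Proofs of Theorems 2 and 3

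We return to the setting of subsection 2.4, with $E\varepsilon^2=1$.

**Lemma A.6.** *Let $G\not\equiv0$ be compactly supported with a Lipschitz $p$-th derivative. Let $v\in\mathbb R^{d_1}\setminus\{0\}$ and $L_n\to\infty$. For each $\theta\in\mathbb R$ and all large $n$ there is a law $P_{n,\theta}$ with the following properties.*

(a) *It is a mixture, over $g$, of i.i.d. models with conditional mean $\theta rG\{(x_s-x_0)/h\}v^Tt(z)$. Every $g$ in the mixture satisfies $\sup|g-g_0|\le1/\log n$ and $\|g-g_0\|_\gamma\le L_n$. If $\gamma_s\ne p+1$ and $\kappa\notin\{2,3,\dots\}$, one can have $\|g-g_0\|_\gamma=o(1)$.*

(b) *With $i=I_k\,v^TJv\int G^2$, under $P_{n,0}$,*

$$\log(dP_{n,\theta}/dP_{n,0})=\theta\Xi_n-\theta^2i/2+o_p(1),\qquad\Xi_n\Longrightarrow N(0,i).$$

**Proof.** We may assume that $L_n\le\lambda$. Let $b_1,\dots,b_k$ attain (2.4), and put

$$a(z)=G\{(x_s-x_0)/h\}\,v^Tt(z)/\sigma_0(z).$$

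By (A5), $E|a|^3=O(h)$ and $h^{-1}Ea^2\to v^TJv\int G^2$. Fix a small $\vartheta>0$. We first treat $k\ge2$, in which case $k\le\kappa$ and $\gamma_s\le p+1$.

*Construction.* If $k<\kappa$, put $\delta_0=n^{-1/\Theta}/\lambda$ and $m_n=1/\lambda$. If $k=\kappa$, put $\delta_0=n^{-1/\Theta}L_n^{-1/4}$ and $m_n=L_n^{1/2}$. Let $\delta_1=m_n\delta_0$ and $\delta_2=m_n\min(\delta_0,h^{\gamma_s})$. By (A.4),

$$n\delta_0^\Theta\to0,\qquad r/(\delta_1^{k-1}\delta_2)\to0. \tag{A.11}$$

Tile $\mathbb R^d$ by boxes with sides $\delta_0^{1/\gamma_j}$, with $x_0$ a midpoint in direction $s$. Let $\Pi$ and $\bar\Pi$ be periodic rescalings of fixed smooth cutoffs with values in $[0,1]$, both vanishing near the box boundaries. Require $\Pi=1$ on the concentric boxes shrunk by the factor $1-\vartheta$, and $\bar\Pi=1$ on the support of $\Pi$.

Let $a^\circ$ be the product of $a\Pi$ and a fixed smooth compactly supported cutoff, with values in $[0,1]$, that equals 1 for $|z|\le1/\vartheta$. Then $|a^\circ|\le|a|$. Since $\psi$ is bounded and has the third moment bound in (A5),

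$$\lim_{\vartheta\to0}\limsup_{n\to\infty}h^{-1}E(a-a^\circ)^2=0. \tag{A.12}$$

On each box $B$, set

$$g=g_0+\delta_1U_B\bar\Pi+\delta_2V_Ba^\circ,\qquad(U_B,V_B)\in\{0,\dots,k-1\}\times\{0,1\}.$$

Rescaling each coordinate shows that $\|g-g_0\|_\gamma=O(m_n)$ and $\sup|g-g_0|=O(\delta_1)$. This gives (a).

Let $\pi_0$ be uniform on the possible pairs $(U,V)$. Let $\nabla_j$ be the signed measure that takes the forward difference at $(0,0)$ of order $j-1$ in $U$ and order 1 in $V$. Draw the pairs independently from

$$\pi_\theta=\pi_0-\theta r\sum_{j=1}^kb_j\delta_1^{1-j}\delta_2^{-1}\nabla_j.$$

By (A.11), this is a probability measure for large $n$.

*One box.* Condition on the design. Since $nr^3E|a|^3\to0$, we have $r\max_i|a(Z_i)|\to0$ in probability. Consider a box with $m$ observations, and use the subscript $i$ for evaluation at $Z_i$. The density of their values $Y_i/\sigma_0(Z_i)$, relative to $f^{\otimes m}$, is

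$$F_\theta=\int\prod_i\mathcal L(\theta ra_i,\ \delta_1U\bar\Pi_i+\delta_2Va_i^\circ)\,d\pi_\theta(U,V).$$

Split $F_\theta-F_0$ into the change due to the location arguments and the change due to $\pi_\theta$ at zero location. For a function of $(y_1,y_2)=(\delta_1U,\delta_2V)$, integration against $\delta_1^{1-j}\delta_2^{-1}\nabla_j$ gives an average of its derivative $\partial_1^{j-1}\partial_2$ near the origin. Condition (R), Leibniz's rule and Jensen's inequality therefore give

$$\|F_\theta-F_0\|_6\le C^mr\sum_i|a_i|,\qquad\|1/F_0\|_6\le C^m. \tag{A.13}$$

If $m=1$, use $a^\circ\bar\Pi=a^\circ$ and the continuity of the derivatives. This gives, uniformly over such boxes,

$$\Big\|F_\theta-F_0-\theta r\Big(aS_0-a^\circ\sum_jb_jS_j\Big)\Big\|_6=o(r|a|),\qquad\|F_0-1\|_6\to0. \tag{A.14}$$

*All boxes.* Under $P_{n,0}$, the variables $\xi_B(\theta)=F_\theta/F_0-1$ are conditionally independent and centered. By (A.13) and Hölder's inequality,

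$$E|\xi_B|^j\le C^mr^j\sum_i|a_i|^j,\qquad j=2,3.$$

Given $Z_i$, the number $m'$ of other observations in its box is binomial with mean $o(1)$, uniformly, by (A.11). Thus $EC^{m'}=O(1)$ and $E(C^{m'}1_{m'\ge1})=o(1)$. It follows that $\sum_BE|\xi_B|^3=O_p(r)$, and that boxes with $m\ge2$ contribute $o_p(1)$ to $\sum_BE\xi_B^2$.

For the other boxes, use (A.14) and the law of large numbers, which applies because $nr^3E|a|^3\to0$. We obtain

$$\sum_BE\xi_B^2(\theta)=\theta^2i_n+o_p(1),\qquad\sum_BE\{\xi_B(\theta)-\theta\xi_B(1)\}^2=o_p(1),$$

where $i_n=h^{-1}E(aS_0-a^\circ\sum_jb_jS_j)^2$. Expanding $\sum_B\log(1+\xi_B)$ and applying Lyapunov's theorem gives (b) with $i_n$ in place of $i$ and $\Xi_n=\sum_B\xi_B(1)$.

By (A.12), $\limsup_n|i_n-i|\to0$ as $\vartheta\to0$. All bounds are uniform for bounded $\theta$, so letting $\vartheta\to0$ sufficiently slowly proves the lemma for $k\ge2$.

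*The cases $k\le1$.* No mixture is needed. For $k=0$, take $g=g_0$. For $k=1$, take $\Pi\equiv1$ and $g=g_0-\theta rb_1a^\circ$. Then $\|g-g_0\|_\gamma=O(rh^{-\gamma_s})$, which is bounded, and which tends to zero if $\gamma_s<p+1$. In both cases (A.13) and (A.14) hold for each observation separately, and the same argument applies. ∎

**Proof of Theorem 2.** The assertion about (2.6) follows from Theorem 1 and Lemma A.1.

For the lower bound, $\mathcal R_n(L)$ is nondecreasing in $L$. By a diagonal argument, it suffices to bound $\liminf\mathcal R_n(L_n)$ for every sequence $L_n\to\infty$. Apply Lemma A.6 with $v=J^{-1}e_l$. For fixed $\theta$ and large $n$, all laws in the mixture $P_{n,\theta}$ belong to $\mathcal P_n(L_n,L_n,L_n)$. They share the target value

$$\int K_h\alpha_{ls}=\theta rv_l\Big\{\int KG+O(h)\Big\},$$

where the $O(h)$ term comes from centering.

The local asymptotic minimax theorem (van der Vaart & Wellner 1996, Theorem 3.11.5) states that, under property (b), the asymptotic minimax risk for a rescaled target $b\theta+o(1)$ is at least $EW\{N(0,b^2/i)\}$. Here

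$$\frac{b^2}{i}=\frac{v_l^2(\int KG)^2}{I_k\,v^TJv\int G^2}=V_0\frac{(\int KG)^2}{\int G^2}.$$

Let $G\to K$ in $L^2$. ∎

**Proof of Theorem 3.** With the stated bandwidth, $Lh^{p+1}=z_0V_0^{1/2}r$ and $a_n=Lh^{p+1}G_*(0)$. By (2.7),

$$\Big|\int K_h\alpha_{ls}-\alpha_{ls}(x_0)\Big|\le a_n-z_0V_0^{1/2}\|K_*\|_2\,r.$$

Theorem 1 and Lemma A.1 then bound both error probabilities by $\Phi(-z_0)+o(1)$, uniformly over the class.

For the lower bound, take $z_1>z_0$ and define $h$ with $z_1$ in place of $z_0$. Apply Lemma A.6 with $G=G_*$, $v=J^{-1}e_l/(J^{-1})_{ll}$ and $\theta=\pm z_1V_0^{1/2}$. Then $i\le1/V_0$, and both mixtures are supported on $\mathcal P_n(L,L_1,L_2)$ for large $n$. Their target values are $\pm Lh^{p+1}\{G_*(0)+o(1)\}$, which lie outside $[-a_n,a_n]$.

The sign of any estimator is a test between the two mixtures, and a wrong sign means an error of at least $a_n$ in the corresponding direction. By Lemma A.6(b) and the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-z_1)-o(1)$. Let $z_1\downarrow z_0$. ∎

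## References

Bhattacharyya, A., 1946. On some analogues of the amount of information and their use in statistical estimation. Sankhyā 8, 1–14.

Bonhomme, S., Jochmans, K., Weidner, M., 2024. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

Brudnyi, Yu. A., Ganzburg, M. I., 1973. On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7, 345–356.

Donoho, D. L., 1994. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. Probab. Theory Related Fields 99, 145–170.

Escanciano, J. C., Terschuur, J. R., 2026. The statistical cost of second-order orthogonality. arXiv:2611.25702.

Hall, P., Heyde, C. C., 1980. Martingale Limit Theory and Its Application. Academic Press, New York.

Horowitz, J., Klemelä, J., Mammen, E., 2006. Optimal estimation in additive regression models. Bernoulli 12, 271–298.

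Horowitz, J. L., Mammen, E., 2004. Nonparametric estimation of an additive model with a link function. Ann. Statist. 32, 2412–2443.

Huber, P. J., 1968. Robust confidence limits. Z. Wahrsch. Verw. Gebiete 10, 269–278.

Jin, S., Su, L., Xiao, Z., 2015. Adaptive nonparametric regression with conditional heteroskedasticity. Econom. Theory 31, 1153–1191.

Lee, Y. K., Mammen, E., Park, B. U., 2012. Flexible generalized varying coefficient regression models. Ann. Statist. 40, 1906–1933.

Leonov, S. L., 1997. On the solution of an optimal recovery problem and its applications in nonparametric regression. Math. Methods Statist. 6, 476–490.

Linton, O., Xiao, Z., 2007. A nonparametric regression estimator that adapts to error distribution of unknown form. Econom. Theory 23, 371–413.

Liu, R., Yang, L., 2010. Spline-backfitted kernel smoothing of additive coefficient model. Econom. Theory 26, 29–59.

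Mackey, L., Syrgkanis, V., Zadik, I., 2018. Orthogonal machine learning: power and limitations. Proc. 35th International Conference on Machine Learning.

Newey, W. K., Robins, J. M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electron. J. Stat. 3, 1305–1321.

Robinson, P. M., 1987. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. Econometrica 55, 875–891.

Schucany, W. R., Gray, H. L., Owen, D. B., 1971. On bias reduction in estimation. J. Amer. Statist. Assoc. 66, 524–533.

Small, C. G., McLeish, D. L., 1989. Projection as a method for increasing sensitivity and eliminating nuisance parameters. Biometrika 76, 693–703.

van der Vaart, A. W., Wellner, J. A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

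Wahl, M., 2014. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Wang, L., Brown, L. D., Cai, T. T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.

Waterman, R. P., Lindsay, B. G., 1996. Projected score methods for approximating conditional scores. Biometrika 83, 1–13.

Xue, L., Yang, L., 2006a. Estimation of semi-parametric additive coefficient model. J. Statist. Plann. Inference 136, 2506–2534.

Xue, L., Yang, L., 2006b. Additive coefficient modeling via polynomial spline. Statist. Sinica 16, 1423–1446.
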